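# Deterministic Memoryless Natural Strategies against Unrestricted Opponents: A Short Proof of $\Delta_2^P$-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic NatPATL describes what a coalition can achieve in a stochastic system by following short lists of condition-action rules. Berthon, Katoen, Mittelmann and Murano state that its model checking is $\Delta_2^P$-complete for deterministic coalition strategies, with or without recall. We give a short proof of $\Delta_2^P$-hardness that uses one agent and covers both cases. We prove the matching upper bound for memoryless coalitions against unrestricted opponents, which is how their proof treats opponents. We do not prove the upper bound with recall, because it is false unless $\Delta_2^P=\mathrm{EXPTIME}$: against unrestricted opponents, and with size bounds in unary, the problem is EXPTIME-complete. If opponents must also use natural strategies, as the original definition literally requires, the problem is $\Sigma_2^P$-hard without recall and undecidable with recall.

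## Introduction

Alternating-time Temporal Logic (ATL) is a standard language for specifying what groups of agents can enforce (Alur, Henzinger, and Kupferman 2002). Its probabilistic version, PATL, applies to systems with random transitions (Chen and Lu 2007). Both logics quantify over strategies that may be too complicated for anyone to follow.

*Natural strategies* address this by describing behavior with a list of guarded actions of bounded size (Jamroga, Malvone, and Murano 2019). Berthon et al. (2024), henceforth BKMM, combine them with PATL to obtain NatPATL. The main result of their extended version states that model checking is $\Delta_2^P$-complete when the coalition plays deterministically, both for memoryless strategies ($\mathrm{NatPATL}_r$) and for strategies with recall ($\mathrm{NatPATL}_R$). The lower bound they prove is NP-hardness.

The statement has two readings. The proof in BKMM lets the opponents control a Markov decision process (MDP), so that they are *unrestricted*. The definition in BKMM gives them *natural* strategies of arbitrary size.

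**Contribution.** Our main contribution is a short proof of $\Delta_2^P$-hardness, valid with and without recall and under both readings (Theorem 2). It computes the lexicographically greatest satisfying assignment of a formula one bit at a time. An earlier bit can only switch on a unit clause, so one agent, one gadget and one induction suffice. The usual labelling algorithm then gives $\Delta_2^P$-completeness for memoryless coalitions against unrestricted opponents, even with size bounds in binary (Theorem 1).

This falls short of the full statement in BKMM. Theorems 3 and 4 show that each remaining upper bound is false or would collapse complexity classes (Table 1). These two theorems are not needed for the completeness proof.

| | Unrestricted opponents | Natural opponents |
|---|---|---|
| $\mathrm{NatPATL}_r$ | $\Delta_2^P$-complete | $\Sigma_2^P$-hard |
| $\mathrm{NatPATL}_R$ | EXPTIME-complete (unary size bounds) | undecidable |

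*Table 1: Model checking with deterministic natural strategies for the coalition.*

**Outline.** After discussing earlier work, we fix the models, the strategies and the logic. Two examples introduce the ideas behind the reductions. The complexity proofs follow.

## Related Work

Model checking is $\Delta_2^P$-complete for ATL with memoryless strategies under imperfect information (Schobbens 2004; Jamroga and Dix 2006), and for ATL with memoryless natural strategies (Jamroga, Malvone, and Murano 2019). Belardinelli et al. (2023) transfer the first result to PATL with deterministic coalitions. Our upper bound follows the algorithm of these works, and we claim no novelty for it. Unlike the argument in BKMM, it needs no case distinction on the parity of negations.

The lower bounds in this line of work rest on sequentially nested satisfiability, SNSAT (Laroussinie, Markey, and Schnoebelen 2001), as does a recent one for team games (Brice et al. 2026). In SNSAT each query has its own formula and variables, and it may use earlier answers both positively and negatively. The games for ATL simulate this with a verifier and a refuter. We keep their device of iterating one formula, but start from the problem of Krentel (1988). This leaves one set of variables and only one way of using an earlier answer.

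Testing an assignment on a hidden random clause is classical for partially observable MDPs (Papadimitriou and Tsitsiklis 1987; see also Bose, Ibsen-Jensen, and Totzke 2024). Our lower bound for recall also uses known devices: an automaton that detects faulty computations (Meyer and Stockmeyer 1972), hidden checking of a computation (Reif 1984), and random branching with restarts (Chatterjee, Doyen, and Henzinger 2010). What we add there is that writing the computation correctly takes only a small natural strategy.

It is known that converting natural strategies to automata can take exponential space (Jamroga, Malvone, and Murano 2019; Berthon et al. 2026). Kuijer et al. (2026) prove EXPTIME-completeness for games in which regular guards belong to the model rather than to the strategy.

## Preliminaries

**Concurrent Game Structures.** A *stochastic concurrent game structure* (CGS) has finite sets of agents $\mathrm{Ag}$, actions $\mathrm{Ac}$, propositions $\mathrm{AP}$ and states $\mathrm{St}$. Each state $s$ has a label $\ell(s)\subseteq\mathrm{AP}$ and a set of available actions for each agent. Each choice of available actions, one per agent, gives a distribution on successor states. Every agent has some action available in all states. As in BKMM, different states may have the same label.

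All these data belong to the input. Transitions are given by a table of rationals in binary.

**Plays.** A *play* is an infinite sequence of states along possible transitions. A *history* is a nonempty finite prefix of a play.

**Two Classical Facts.** Recall that $\Delta_2^P=\mathrm P^{\mathrm{NP}}$. The completeness proof uses only the following results.

**Fact 1** (Bianco and de Alfaro 1995; Baier and Katoen 2008, Section 10.6). *Take a finite MDP with rational probabilities, an initial state, and sets of states $A,B$. The minimum and maximum probabilities of $\mathbf X B$ (the next state is in $B$) and of $A\,\mathbf U\,B$ (the play stays in $A$ until it reaches $B$), over all schedulers, are computable in polynomial time. Deterministic memoryless schedulers attain them.*

**Fact 2** (Krentel 1988). *For a CNF formula $\Phi$ over $x_1,\dots,x_n$, let $b_1\cdots b_n$ be its lexicographically greatest satisfying assignment, or $0\cdots0$ if there is none. Given $\Phi$ and $m\le n$, deciding whether $b_m=1$ is $\Delta_2^P$-complete under polynomial-time many-one reductions.*

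Krentel's problem asks for the last bit, for an arbitrary Boolean formula. To obtain a CNF, introduce a variable for each gate and number these after the original variables.

## Natural Strategies

A *natural strategy* is a finite list of rules, each consisting of a guard and a distribution on actions. It is *deterministic* if each distribution is a single action.

- In a *memoryless* strategy (type $r$), a guard is a Boolean formula over $\mathrm{AP}$, evaluated in the current state.
- In a strategy *with recall* (type $R$), a guard is a regular expression over such formulas. It matches $s_1\cdots s_t$ if it generates a word $\theta_1\cdots\theta_t$ with $s_i\models\theta_i$ for all $i$.

A rule *applies* if its guard matches and its actions are available. The agent uses the first rule that applies. The last rule has guard $\top$ (respectively $\top^*$) and an action that is always available. The *complexity* of a strategy is the number of symbols in its guards, not counting parentheses. We count $\top$ and $\wedge$ as single symbols; expanding them only changes constants.

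One may also require that a rule's actions be available whenever its guard matches. Our algorithms can check this within their time bounds. In our reductions it holds automatically, since each agent has the same actions in every state. In that case *a natural strategy depends only on the sequence of labels*.

## PATL with Natural Strategies

**Definition 1** (Syntax). The formulas of NatPATL are

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\,\mathbf X\varphi\mid\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}(\varphi\,\mathbf U\,\varphi),$$

where $p\in\mathrm{AP}$, $C\subseteq\mathrm{Ag}$, $k\in\mathbb N$, $d\in[0,1]\cap\mathbb Q$ and ${\bowtie}\in\{\le,<,>,\ge\}$. We abbreviate $\top\,\mathbf U\,\varphi$ by $\mathbf F\varphi$.

**Definition 2** (Semantics). Fix a type $\rho\in\{r,R\}$. A state $s$ satisfies $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$ if the agents of $C$ have deterministic natural strategies of type $\rho$, each of complexity at most $k$, such that $\Pr(\psi)\bowtie d$ against all strategies of the other agents. Plays and histories start at $s$. The Boolean and temporal operators have their usual meaning.

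The other agents are called *opponents*, and we distinguish two readings.

- *Unrestricted opponents* use arbitrary functions from histories to distributions on available actions.
- *Natural opponents* use natural strategies of type $\rho$, possibly randomized and of any complexity.

The readings agree when $C=\mathrm{Ag}$. The *model checking problem* asks whether a given state of a given CGS satisfies a given formula.

## Motivating Examples

**Example 1** (Hidden clause). An examiner secretly draws a clause of a CNF formula and asks an agent for the values of $x_1,\dots,x_n$ in order. The questions reveal nothing about the clause, so a deterministic strategy is just an assignment, with or without recall. The agent can pass with probability 1 exactly when the formula is satisfiable.

**Example 2** (Looking back). Write $\top^N$ for the concatenation of $N$ copies of $\top$. The guard $\top^*\cdot p\cdot\top^N$ has size $O(N)$ and says that $p$ held $N$ steps ago. A deterministic automaton for it needs at least $2^N$ states. Fixing a small strategy with recall can therefore produce an exponentially large MDP. The upper bound argument in BKMM does not account for this growth.

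## Model Checking Complexity

Throughout, the coalition uses deterministic natural strategies.

### The Completeness Proof

**Theorem 1.** *Model checking $\mathrm{NatPATL}_r$ against unrestricted opponents is in $\Delta_2^P$, even when the bounds $k$ are written in binary.*

*Proof.* We first bound the size of strategies. Let $\sigma$ be a deterministic memoryless strategy that uses its rule number $i(s)$, with action $c_s$, at state $s$. Let $\chi_s$ be the conjunction of literals describing $\ell(s)$. List the rules $(\chi_s,c_s)$ in nondecreasing order of $i(s)$ and append the last rule of $\sigma$.

The new rule for $s$ applies at $s$. If the new rule for $s'$ also applies at $s$, then so does rule $i(s')$ of $\sigma$, whence $i(s')\ge i(s)$. The new list therefore plays $c_s$ at $s$. Its complexity is at most some $K=O(|\mathrm{St}|\,|\mathrm{AP}|)$, so we may replace each $k$ by $\min(k,K)$.

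Now compute the states satisfying each subformula, from the inside out. Boolean connectives are immediate. For $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$, the truth sets of the arguments of $\psi$ are known, and truth at a state is the following NP question. Guess the coalition's strategies and fix the actions they select. This leaves an MDP on $\mathrm{St}$ whose actions are the opponents' joint actions. Compare $d$ with the minimum probability of $\psi$ if $\bowtie$ is $\ge$ or $>$, and with the maximum otherwise.

By Fact 1 this check takes polynomial time. It is exact because any strategies of the opponents form a scheduler, and an optimal deterministic scheduler splits into one strategy per opponent. We make one oracle call per state and subformula. ∎

**Theorem 2.** *Model checking $\mathrm{NatPATL}_r$ and $\mathrm{NatPATL}_R$ is $\Delta_2^P$-hard under both readings. This holds with one agent, two actions, thresholds $0$ and $1$, and bounds $k$ in unary.*

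*Proof.* Take $\Phi$, $m$ and $b_1\cdots b_n$ as in Fact 2, and put $b_0=1$. A *test* is a pair $(D,j)$ of a clause and an index. It is *active* if $b_j=1$. For $1\le i\le n$ let

$$T_i=\{(D,0):D\text{ a clause of }\Phi\}\ \cup\ \{(x_i,0)\}\ \cup\ \{(x_j,j):1\le j<i\}.$$

Then

$$b_i=1\iff\text{some assignment satisfies the clauses of all active tests in }T_i.\tag{1}$$

Indeed, if $b_i=1$ then $b_1\cdots b_n$ is such an assignment. Conversely, such an assignment $y$ satisfies $\Phi$, has $y_j\ge b_j$ for $j<i$, and has $y_i=1$. If $b_i$ were $0$, then $y$ would be lexicographically greater than $b_1\cdots b_n$.

*The structure.* There is one agent $a$, with actions $0$ and $1$. The states are $q_0,\dots,q_n$, with empty label, and the triples $(D,j,v)$, with label $\{p_v\}$, for $(D,j)\in\bigcup_iT_i$ and $1\le v\le n+1$. The transitions are as follows.

- The state $q_0$ is absorbing. From $q_i$ with $i\ge1$, draw $(D,j)\in T_i$ uniformly and move to $(D,j,1)$.
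- From $(D,j,v)$ with $v\le n$, action $c$ leads to $q_0$ if setting $x_v=c$ makes a literal of $D$ true, and to $(D,j,v+1)$ otherwise.
- From $(D,j,n+1)$, move to $q_j$.

A deterministic natural strategy of either type defines an assignment $y$: let $y_v$ be its action after the labels $\emptyset,\{p_1\},\dots,\{p_v\}$. Every assignment $y$ arises in this way, from the rules $(p_v,1)$ for $y_v=1$ followed by $(\top,0)$. With recall, use the guards $\top^*\cdot p_v$ and $\top^*$ instead. The complexity is at most $k=4n+2$.

Write $e$ for $p_{n+1}$, and suppose the test $(D,j)$ is drawn at the start of the play. If $y$ satisfies $D$, the play is absorbed in $q_0$ and never sees $e$. Otherwise its first $e$-state is $(D,j,n+1)$, whose only successor is $q_j$.

*The formula.* Let $\varphi_0=\top$ and

$$\varphi_{t+1}=\langle\!\langle a\rangle\!\rangle_k^{\le0}\Big(\neg e\ \mathbf U\ \big(e\wedge\langle\!\langle a\rangle\!\rangle_k^{\ge1}\mathbf X\varphi_t\big)\Big).$$

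We show by induction on $t$ that, for $0\le i\le t\le n$,

$$q_i\models\varphi_t\iff b_i=1.$$

The state $q_0$ satisfies every $\varphi_t$, since it cannot reach $e$. This settles $i=0$, and with it $t=0$. Let $1\le i\le t+1$. Every test $(D,j)\in T_i$ has $j\le t$, so by induction $q_j\models\varphi_t$ exactly when the test is active. Hence the until formula holds on a play from $q_i$ exactly when the test drawn is active and $y$ falsifies its clause. Every test has positive probability, so $q_i\models\varphi_{t+1}$ is equivalent to the right-hand side of (1). This completes the induction.

Thus $q_m\models\varphi_m$ if and only if $b_m=1$. The structure and $\varphi_m$ are built from $\Phi$ and $m$ in polynomial time. ∎

Theorems 1 and 2 show that model checking $\mathrm{NatPATL}_r$ against unrestricted opponents is $\Delta_2^P$-complete.

### Strategies with Recall

**Theorem 3.** *With bounds $k$ in unary, model checking $\mathrm{NatPATL}_R$ against unrestricted opponents is EXPTIME-complete. Under both readings it is PSPACE-hard already with one agent.*

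*Proof. Membership.* Proceed from the inside out as in Theorem 1, but enumerate the exponentially many coalition strategies. Convert each guard to a nondeterministic automaton with linearly many states. The sets of states that these automata reach on a history take $2^{O(k|C|)}$ values in total. They are updated deterministically, and together with the current state they determine the coalition's actions. Adding them to the state gives an MDP of exponential size, to which Fact 1 applies.

*The machine.* Every language in EXPTIME is decided by an alternating Turing machine $M$ in polynomial space (Chandra, Kozen, and Stockmeyer 1981). We may assume that $M$ has one tape, that all its branches halt, and that each nonfinal configuration has two successors, possibly equal.

Fix an input $w$. Let accepting configurations repeat forever. On rejection, let the machine restore its initial configuration, using a copy of $w$ on a separate track, and start again. Let an adversary make the universal choices and fair coins make the existential ones.

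- **(A)** If $M$ accepts $w$, an accepting configuration is reached with probability 1 against every adversary. Indeed, each attempt lasts at most $H$ steps for some finite $H$, and succeeds with conditional probability at least $2^{-H}$.
- **(B)** If $M$ rejects $w$, the adversary can fix a choice at each universal configuration so that no accepting configuration is ever reached.

*The encoding.* Write a configuration as a block of $N\ge3$ symbols from a fixed alphabet $\Gamma$, with $N$ polynomial in $|w|$. A block starts with a separator $\#$, and the symbol at the head carries the control state. Let $W$ be the initial block followed by $\#$.

A *letter* is an element of $\Sigma=\Gamma\times\{0,1\}^2$, consisting of a symbol, an adversary bit and a coin bit. The machine takes its choice from the appropriate bit of the letter at the head. Since its steps are local, there is a fixed $f:\Sigma^3\to\Gamma$ with the following property. A word $z_1z_2\cdots$ spells the computation directed by its bits exactly when the symbol of each $z_t$ is

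$$W_t\quad\text{if }t\le N+1,\qquad f(z_{t-N-1},z_{t-N},z_{t-N+1})\quad\text{if }t>N+1.$$

Call position $t$ a *mistake* if this fails. A nondeterministic automaton $\mathcal N$ with $O(N)$ states accepts exactly the words whose last position is a mistake. It either counts up to a position $t\le N+1$ and compares with $W_t$, or it stores three consecutive letters, skips $N-2$ letters and compares with $f$. Add a rejecting sink so that $\mathcal N$ never blocks.

*The structure.* Agent $a$ has action set $\Gamma$, and agent $o$ has actions $0,1$. In each step their actions and a fair coin form a letter $z$, and $\mathcal N$ follows a uniformly random $z$-transition to a state $q$. If $q$ is accepting, the play enters an absorbing state *caught*. Otherwise it enters the state $(q,z)$, labelled $\{p_z\}$. The initial state $s_0$ holds the initial state of $\mathcal N$. Both $s_0$ and *caught* have empty label. Let $\mathit{acc}$ be the disjunction of the $p_z$ whose symbol carries an accepting state of $M$.

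When $z_t$ is chosen, the history consists of $s_0$ and $t-1$ further states. So $a$ never makes a mistake if it follows the rules

$$(\top^t,\ W_t)\quad(1\le t\le N+1),\qquad\big(\top^*\cdot p_\alpha\cdot p_\beta\cdot p_\gamma\cdot\top^{N-2},\ f(\alpha,\beta,\gamma)\big)\quad(\alpha,\beta,\gamma\in\Sigma),$$

with any default rule at the end. Let $k=O(N^2)$ be the complexity of this strategy. We claim that

$$s_0\models\langle\!\langle a\rangle\!\rangle_k^{\ge1}\mathbf F\,\mathit{acc}\iff M\text{ accepts }w.$$

If $M$ accepts $w$, this strategy is never caught, and it reaches $\mathit{acc}$ with probability 1 by (A).

Suppose $M$ rejects $w$. Until a mistake occurs, the configuration being written is the initial one or is determined by the previous block. Let $o$ play the bit that (B) prescribes for that configuration, and play $0$ in all other cases. This strategy depends only on the letters.

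Assume that some deterministic natural strategy of $a$ reaches $\mathit{acc}$ with probability 1 against it. Take a history of positive probability that ends at its first $\mathit{acc}$-state. By (B), its word contains a mistake; let $t$ be the first one. Some run of $\mathcal N$ on $z_1\cdots z_t$ enters an accepting state at step $t$, and no run does so earlier. Both agents act on the letters alone, so with positive probability the play produces $z_1\cdots z_t$ while $\mathcal N$ follows this run. That play is caught without having seen $\mathit{acc}$, a contradiction.

Finally, if $M$ is deterministic, the bits are irrelevant and $o$ can be removed. This gives PSPACE-hardness with one agent. ∎

### Natural Opponents

If all states have distinct labels, Theorem 1 also holds against natural opponents, because rules with the guards $\chi_s$ express every deterministic memoryless scheduler. In general, natural opponents cannot tell all states apart, and the problem changes.

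**Theorem 4.** *Against natural opponents, model checking is $\Sigma_2^P$-hard for $\mathrm{NatPATL}_r$ and undecidable for $\mathrm{NatPATL}_R$, even with bounds $k$ in unary.*

*Proof. Memoryless strategies.* Let each variable of a nonempty CNF formula $\Phi$ be owned by $a$ or by $o$. It is $\Sigma_2^P$-complete to decide whether some assignment to the variables of $a$ makes $\Phi$ false for all assignments to those of $o$ (Stockmeyer 1976).

Use the gadget and the bound $k$ of Theorem 2, with one initial state that draws a test $(D,0)$ for a uniformly random clause $D$ of $\Phi$. Both agents have actions $0,1$, and at position $v$ only the action of the owner of $x_v$ counts.

A strategy of $a$ amounts to an assignment to its variables. A memoryless natural strategy of $o$ amounts to a product distribution on assignments to its variables, independent of $D$, and every single assignment is possible. The probability of $\mathbf Fe$ is the expected fraction of falsified clauses. It is positive against all strategies of $o$ exactly when every assignment of $o$ falsifies some clause. So $\langle\!\langle a\rangle\!\rangle_k^{>0}\mathbf Fe$ holds exactly on the positive instances.

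*Strategies with recall.* It is undecidable whether a probabilistic finite automaton with rational probabilities accepts some word with probability greater than $1/2$ (Paz 1971; Gimbert and Oualhadj 2010).

View such an automaton as a CGS with one agent $o$, whose actions are the input letters and *stop*. The action *stop* leads from accepting states to a sink labelled $\{g\}$, and from other states to a second sink. All other labels are empty.

Before stopping, $o$ observes only the length of the history. The probability of $\mathbf Fg$ under any natural strategy is therefore a weighted sum of acceptance probabilities of words, with nonnegative weights of total at most 1. Conversely, the word $w_1\cdots w_n$ is played by the rules $(\top^t,w_t)$ for $1\le t\le n$, followed by $(\top^*,\mathit{stop})$. So $\langle\!\langle\emptyset\rangle\!\rangle_1^{\le1/2}\mathbf Fg$ fails at the initial state exactly when some word is accepted with probability greater than $1/2$. ∎

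## Conclusion

For deterministic coalitions, a single one-agent reduction gives the $\Delta_2^P$ lower bound stated by BKMM in every case. The matching upper bound holds for memoryless coalitions against unrestricted opponents. With recall it would imply $\Delta_2^P=\mathrm{EXPTIME}$. Against natural opponents it would collapse the polynomial hierarchy in the memoryless case, and it is false with recall.

We have not determined the exact complexity of the memoryless case against natural opponents, or of recall with binary bounds against unrestricted opponents.

## References

- Alur, R.; Henzinger, T. A.; and Kupferman, O. 2002. Alternating-time temporal logic. *J. ACM* 49(5).
- Baier, C.; and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.
- Belardinelli, F.; Jamroga, W.; Mittelmann, M.; and Murano, A. 2023. Strategic abilities of forgetful agents in stochastic environments. arXiv:2310.17240.
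- Berthon, R.; Katoen, J.-P.; Mittelmann, M.; and Murano, A. 2024. Natural strategic ability in stochastic multi-agent systems. *AAAI*. Extended version, arXiv:2401.12170.
- Berthon, R.; Katoen, J.-P.; Mittelmann, M.; and Murano, A. 2026. Verification of robust multi-agent systems. arXiv:2602.13405.
- Bianco, A.; and de Alfaro, L. 1995. Model checking of probabilistic and nondeterministic systems. *FSTTCS*.
- Bose, S.; Ibsen-Jensen, R.; and Totzke, P. 2024. Bounded-memory strategies in partial-information games. arXiv:2405.09406.
- Brice, L.; Henzinger, T. A.; Montaseri, A.; Shafiee, A.; and Thejaswini, K. S. 2026. Limit-sure winning in team games without shared randomness. arXiv:2610.13569.
- Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *J. ACM* 28(1).
- Chatterjee, K.; Doyen, L.; and Henzinger, T. A. 2010. Qualitative analysis of partially-observable Markov decision processes. *MFCS*.
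- Chen, T.; and Lu, J. 2007. Probabilistic alternating-time temporal logic and model checking algorithm. *FSKD*.
- Gimbert, H.; and Oualhadj, Y. 2010. Probabilistic automata on finite words: Decidable and undecidable problems. *ICALP*.
- Jamroga, W.; and Dix, J. 2006. Model checking abilities under incomplete information is indeed $\Delta_2^P$-complete. *EUMAS*.
- Jamroga, W.; Malvone, V.; and Murano, A. 2019. Natural strategic ability. *Artificial Intelligence* 277.
- Krentel, M. W. 1988. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36(3).
- Kuijer, L. B.; Purser, D.; Sinclair-Banks, H.; and Totzke, P. 2026. History-constrained systems. arXiv:2602.18143.
- Laroussinie, F.; Markey, N.; and Schnoebelen, Ph. 2001. Model checking CTL⁺ and FCTL is hard. *FoSSaCS*.
- Meyer, A. R.; and Stockmeyer, L. J. 1972. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*.
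- Papadimitriou, C. H.; and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Math. Oper. Res.* 12(3).
- Paz, A. 1971. *Introduction to Probabilistic Automata*. Academic Press.
- Reif, J. H. 1984. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.* 29(2).
- Schobbens, P.-Y. 2004. Alternating-time logic with imperfect recall. *Electron. Notes Theor. Comput. Sci.* 85(2).
- Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3(1).
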